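# BARTER: Distributionally Robust Optimization in the Running Time of Empirical Risk Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study penalized distributionally robust optimization with $n$ smooth convex losses in dimension $d$, primal condition number $\kappa$ and dual condition number $\delta$. We give an algorithm that uses $\tilde O\big(d\,(n+\sqrt{n(\kappa+\delta)})\ln(1/\epsilon)\big)$ arithmetic operations, $\tilde O(n+d)$ memory, and only polylogarithmically many dual proximal steps per pass over the data. This is the cost of accelerated variance reduction on an ordinary empirical risk with the same condition number. It improves the $\delta$-dependent term in the running time of DRAGO by a factor of $\sqrt n$. The result holds for every spectral risk and for hierarchical and tree-Wasserstein models, with any strongly convex separable penalty. At the price of further logarithms, it extends to $f$-divergence balls and needs no dual proximal steps at all.

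## 1 Introduction

Distributionally robust optimization (DRO) trains a model against an adversary who reweights the data:

$$\min_{w\in\mathcal W}\ F(w):=\max_{q}\big\{\langle q,\ell(w)\rangle-\Psi(q)\big\}+\frac\mu2\|w\|^2. \tag{1}$$

Here $\ell=(\ell_1,\dots,\ell_n)$ lists the losses. The function $\Psi$ is a $\nu$-strongly convex penalty whose domain, the *uncertainty set* $\mathcal Q$, consists of probability vectors. If the losses are convex, $G$-Lipschitz and $L$-smooth, then $F$ has condition number at most $1+\kappa+\delta$, where

$$\kappa:=\frac L\mu,\qquad \delta:=\frac{nG^2}{\mu\nu}.$$

An ordinary empirical risk with this condition number can be minimized in time $\tilde O\big(d(n+\sqrt{n(\kappa+\delta)})\ln(1/\epsilon)\big)$ (Lin et al., 2015; Allen-Zhu, 2017). This is up to $\sqrt n$ times faster than full-gradient methods. A series of papers has sought the same saving for (1). LSVRG and Prospect (Mehta et al., 2023, 2024a) attain variance-reduced rates when $\delta=O(1)$. DRAGO (Mehta et al., 2024b) handles every $\delta$, but its running time contains the term $nd\sqrt\delta$, which is also what accelerated full-gradient descent pays.

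Mehta et al. (2024b) stress that the right measure is the total number of operations, because the obstacle lies in the dual. The uncertainty set is not a product, so changing one loss can change every weight, and a dual update costs order $n$. The coordinate methods that avoid this cost require separability. We ask whether the running time of empirical risk minimization (ERM) is attainable without it.

**Contributions.** We show that it is, whenever $\Psi(q)=\sum_i\psi_i(q_i)+\Omega(q)$ and the non-separable part $\Omega$ has one of two forms.

- **Spectral.** $\Omega$ is the indicator of the convex hull of the permutations of a probability vector $\sigma$. This covers every spectral risk, including CVaR, extremiles and the whole simplex.
- **Laminar.** $\Omega(q)=\sum_{A\in\mathcal F}\omega_A(\sum_{i\in A}q_i)$ on the simplex. Any two sets in $\mathcal F$ are nested or disjoint, and each $\omega_A$ is closed, convex and allowed to take the value $+\infty$. This covers bounds and penalties on a hierarchy of groups, Kolmogorov–Smirnov bands, and the 1-Wasserstein distance between reweightings under a line or tree metric.

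Either form can couple the weights through order $n$ constraints. Our algorithm, BARTER, replaces almost all global dual updates by small random auctions in which examples trade weight. Its rate does not depend on the size $\kappa_{\mathcal Q}:=n\max_{q\in\mathcal Q}\|q\|_\infty$ of the uncertainty set.

| Method | Scope | Time per $\ln(1/\epsilon)$, up to logarithms |
|---|---|---|
| Accelerated full gradient | any $\mathcal Q$ | $nd\sqrt{1+\kappa+\delta}$ |
| Palaniappan and Bach (2016) | any $\mathcal Q$, linear losses | $nd+\sqrt{nd(n+d)\delta}$ |
| LSVRG | spectral, $\delta=O(1)$ | $(n+\kappa_{\mathcal Q}\kappa)d$ |
| Prospect | spectral, $\delta=O(1)$ | $(n+\kappa_{\mathcal Q}\kappa)(n+d)$ |
| DRAGO, batch size $n/d$ | any $\mathcal Q$ | $nd+n\kappa_{\mathcal Q}\kappa+nd\sqrt\delta$ |
| **BARTER** | spectral or laminar | $nd+d\sqrt{n\kappa}+d\sqrt{n\delta}$ |

*Table 1: Running times when a dual proximal step costs $\tilde O(n)$. At $\kappa=\delta=n$, the bound for general losses falls from $n^{3/2}d$ to $nd$.*

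Section 2 describes the algorithm and Section 3 states its guarantees. Appendix A discusses earlier work, and Appendices B and C contain the proofs.

## 2 The BARTER Algorithm

**Notation & Terminology.** Unmarked norms are Euclidean, $q(A)=\sum_{i\in A}q_i$, and $\mathbf e_i$ is a basis vector. All primal minimizations are over $\mathcal W$. A *dual call* maximizes $\langle l,p\rangle-\Psi(p)-\frac\beta2\|p\|^2$ over $p$, for given $l\in\mathbb R^n$ and $\beta\ge0$. Set

$$\lambda_0=256G^2/\nu+2L/n,\qquad \lambda=\mu+\lambda_0,\qquad \tau=\sqrt{\mu/\lambda}.$$

The proximal subproblem with center $y$ has Lagrangian

$$\mathcal L(v,p)=\langle p,\ell(v)\rangle-\Psi(p)+r(v),\qquad r(v)=\tfrac\mu2\|v\|^2+\tfrac{\lambda_0}2\|v-y\|^2 .$$

Given an anchor $w\in\mathcal W$, let $\bar\ell$ be the linearization of $\ell$ at $w$, and let $D=\ell-\bar\ell\ge0$. The corresponding lower model is

$$M_{p,w}(v)=\langle p,\bar\ell(v)\rangle-\Psi(p)+r(v).$$

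The parameters $K=\Theta(\log n)$, $\Lambda=\Theta(\log^3n)$ and $\rho=1/(64K\Lambda)$ are fixed in Appendix B.1.

**Algorithm Description.** The outer loop is an accelerated proximal point method. Each subproblem is solved in *phases*, and the new component of a phase is the *sweep*.

> **Algorithm 1 (BARTER).** Set $x=\hat x=w_0\in\mathcal W$ and repeat steps 1–3.
>
> 1. Set $y=(x+\tau\hat x)/(1+\tau)$ and let $w$ be its projection onto $\mathcal W$. Let $q^-$ maximize $\langle p,\ell(w)\rangle-\Psi(p)$.
> 2. Run $\Theta(\rho^{-1}\log(n/\tau))$ phases, each consisting of (a)–(d).
>    - (a) Let $v^-=\arg\min M_{q^-,w}$. Let $q$ maximize $\langle p,\bar\ell(v^-)\rangle-\Psi(p)-\frac{n\nu}2\|p-q^-\|^2$, and put $l^0=\bar\ell(v^-)-n\nu(q-q^-)$.
>    - (b) Let $v_1=\arg\min M_{q,w}$ and $Z=\|\ell(v_1)-l^0\|^2/\nu+L\|v_1-w\|^2$.
>    - (c) Obtain $q'$ by a sweep. If $Z=0$, take $q'=q$.
>    - (d) Starting at $w$, approximately minimize $\mathcal L(\cdot,q')$ by one proximal gradient step and $\Theta(\log n)$ epochs of Prox-SVRG, sampling from $q'$. Call the result $w'$, and set $(q^-,w)\leftarrow(q',w')$.
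> 3. Set $\hat x\leftarrow x+(w-x)/\tau$, then $x\leftarrow w$.
>
> Return the result of one projected gradient step on $F$ from $x$.

We now define the sweep. Throughout it, $q$ and $w$ are fixed, $M=M_{q,w}$, and $U=M-\min M$.

*Orders.* Let $a_{\max}=\sqrt{nZ/\nu}$ and $\mathcal A=\{2^{-k}a_{\max}:0\le k<K\}$, with least element $a_{\min}$. An order $o$ has an index $i_o$, a sign $s_o=\pm1$ and a size $a_o\in\mathcal A$. Its *endpoint* $x_o=q_{i_o}+s_oa_o$ must lie in the domain of $\psi_{i_o}$. It is a *bid* if $s_o=1$ and an *ask* otherwise. Its unit cost is

$$c_o=\big(\psi_{i_o}(x_o)-\psi_{i_o}(q_{i_o})\big)/a_o.$$

A vector $z\ge0$ indexed by orders is *balanced* if its ask entries and its bid entries have the same sum. That sum is its *volume* $V(z)$.

*The tree.* We place the orders on the vertices of a tree. Each edge $e$ has a convex cost $C_e$ for the signed flow across it, with $C_e(0)=0$.

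- In the laminar case, the tree is the inclusion tree of $\mathcal F\cup\{[n]\}$. The orders of index $i$ sit at the smallest set containing $i$. A flow $f$ into $A$ costs $\omega_A(q(A)+f)-\omega_A(q(A))$.
- In the spectral case, the tree is the path through the distinct endpoints in increasing order, and each order sits at its endpoint. Define the slack $S(\xi)=\sum_i(\sigma_i-\xi)_+-\sum_i(q_i-\xi)_+\ge0$. An upward flow $f$ between consecutive endpoints $x<x'$ costs $0$ if $f\le\min_{[x,x']}S$, and $+\infty$ otherwise. In particular, downward flow is free.

*Hubs and routes.* Take a centroid decomposition of the tree. The centroid of each piece is a *hub*, and the orders in that piece belong to it. Each order belongs to $O(\log n)$ hubs. Any two orders share a hub that lies on the path between them.

Also take a heavy-path decomposition. A *segment* is a dyadic subpath of a heavy path, together with a direction. The *route* of an ask runs from its vertex to the hub, and the route of a bid runs from the hub to its vertex. We fix a partition of each route into $O(\log^2n)$ segments.

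*Tickets.* For each hub $H$ with $m_H$ orders and each $k\in\{1,2,4,\dots\}$ with $k\le m_H$, create $k$ *auction tickets* $(H,k)$. For each $i$, create $\lceil nq_i\rceil$ *refresh tickets*, each of weight $q_i/\lceil nq_i\rceil\le1/n$. Let $N$ be the total number of tickets.

*Counters.* A counter has a size $c$ and a base price per unit. It sells units in successive lots of $c$ units. Lot $j=0,1,\dots$ carries an additional *surcharge* of $2^{j-K}Z/c$ per unit. There are three kinds of counter.

- Each order has a counter of size $a_o$ and base price $c_o$.
- Each segment $I$ has a counter for every $c\in\mathcal A$, with base price $\sum_{e\in I}C_e(\pm c)/c$. The signs follow the direction of $I$, and counters with infinite price are omitted.
- Each refresh ticket has a counter of size $1$ and base price $0$.

*Steps.* For $t=1,\dots,N$, draw a ticket independently and uniformly.

For a refresh ticket of index $i$ and weight $\omega$, compare $\omega D_i(v_t)$ with the current price at its counter. If it is larger, buy one unit and set $\phi_t=\omega D_i$. Otherwise set $\phi_t=0$.

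For an auction ticket $(H,k)$, form a batch by including each order of $H$ independently with probability $1/k$. Executing one unit of an order means buying one unit from its own counter, and one unit from the currently cheapest counter of each segment on its route. The order's *margin* is $\ell_{i_o}(v_t)$ for a bid, or $-\bar\ell_{i_o}(v_t)$ for an ask, minus these prices. The margin is $-\infty$ if some segment on the route has no counter.

Starting from volume $V=0$, continuously execute the best ask and the best bid in the batch at equal rates, for as long as their margins sum to more than $\nu V/32$. If $z$ records the executed amounts and $b$ is the total paid in base prices, set

$$\phi_t(v)=\sum_{\text{bids}}z_o\ell_{i_o}(v)-\sum_{\text{asks}}z_o\bar\ell_{i_o}(v)-b.$$

After either kind of ticket, update

$$v_{t+1}=\arg\min_v\Big\{\langle\nabla\phi_t(v_t),v\rangle+\tfrac1NU(v)+\tfrac\lambda2\|v-v_t\|^2\Big\}. \tag{2}$$

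The sweep returns $q'=q+\Lambda^{-1}\sum_os_oz_o^{\rm tot}\mathbf e_{i_o}$, where $z^{\rm tot}$ adds up the executed amounts over all steps.

**Computational Complexity.** A step costs $\tilde O(d)$ operations per sampled order, and large batches are proportionately rare. A phase therefore uses one dual call, $\tilde O(nd)$ expected operations and $\tilde O(n+d)$ memory (Appendix C).

## 3 Theoretical Analysis

We count exact real operations. Evaluating $\psi_i$ or $\omega_A$ costs $O(1)$. Evaluating $(\ell_i,\nabla\ell_i)$ or projecting onto $\mathcal W$ costs $O(d)$.

**Assumption 1.** Let $n\ge2$ and $\mu,\nu,G,L>0$, and let $\mathcal W$ be closed and convex. Each $\ell_i$ is convex and $L$-smooth on $\mathbb R^d$, with $\|\nabla\ell_i\|\le G$ on $\mathcal W$. Each $\psi_i$ is continuous and $\nu$-strongly convex on a closed subinterval of $[0,1]$, and equals $+\infty$ elsewhere. The function $\Omega$ is spectral or laminar, and $\mathcal Q=\operatorname{dom}\Psi$ is nonempty.

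**Theorem 2.** *Under Assumption 1, for any $\epsilon\in(0,1/2)$, Algorithm 1 finds $\hat w$ with*

$$\mathbb EF(\hat w)-\min F\le\epsilon\,\big(F(w_0)-\min F\big).$$

*It uses $\tilde O(n+d)$ memory, $\tilde O\big((1+\sqrt{(\kappa+\delta)/n})\ln(1/\epsilon)\big)$ dual calls, and*

$$\tilde O\Big(d\,\big(n+\sqrt{n(\kappa+\delta)}\big)\ln(1/\epsilon)\Big) \tag{3}$$

*other operations in expectation. The hidden factors are polylogarithmic in $n$ and $2+\kappa+\delta$, and do not depend on $\epsilon$.*

For a spectral risk with the $\chi^2$ penalty, a dual call is a projection onto a permutahedron and takes $O(n\log n)$ operations (Blondel et al., 2020). In that case (3) is the entire running time. For other penalties, the next theorem removes dual calls altogether.

**Theorem 3.** *Suppose in addition that $\|w\|\le R$ and $|\ell_i(w)|\le B$ on $\mathcal W$, that $\mathbf 1/n\in\mathcal Q$, and that $|\Psi(p)-\Psi(p')|\le B\|p-p'\|_1^{1/2}$ on $\mathcal Q$. Then a point with additive error at most $\epsilon$ can be found with probability $0.99$, without dual calls, in expected time*

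$$d\,\big(n+\sqrt{n(\kappa+\delta)}\big)\cdot\operatorname{polylog}\big(n,\kappa,\delta,(B+GR+\mu R^2)/\epsilon\big).$$

*The same holds, with $B/\alpha$ added to the logarithms, if $\mathcal Q$ is intersected with a ball $\{\Phi\le\alpha\}$, $\alpha>0$. Here $\Phi\ge0$ vanishes at $\mathbf 1/n$ and obeys the same continuity bound. It is a sum of continuous convex functions of the $q_i$ and, in the laminar case, of the masses $q(A)$ for $A\in\mathcal F$.*

This includes KL and $\chi^2$ balls, and Wasserstein balls on trees.

It also gives a bound for unregularized problems. Let $\chi\ge1$ bound $n\|q-\mathbf 1/n\|^2$ on the uncertainty set; $\chi=\kappa_{\mathcal Q}$ always works. Adding quadratics with $\nu=n\epsilon/\chi$ and $\mu=\epsilon/R^2$ changes the objective by at most $\epsilon$. The running time becomes

$$\tilde O\Big(d\big(n+R\sqrt{nL/\epsilon}+\sqrt{n\chi}\,GR/\epsilon\big)\Big). \tag{4}$$

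ERM is the case $\sigma=\mathbf 1/n$. By the lower bound of Woodworth and Srebro (2016), the number of loss evaluations in Theorem 2 is thus optimal up to logarithms when $\delta=O(n+\kappa)$. We do not prove that the term $\sqrt{n\delta}$ is necessary in general.

The proof shows that one sweep closes a $1/\operatorname{polylog}(n)$ fraction of the dual gap. The move from $q$ to the optimal weights splits into trades routed through hubs. The useful asks and bids at a hub may both be rare, so a random pair is unlikely to contain one of each. However, one of the dyadic batch sizes captures a useful amount of both. An auction at that size has small volume, and so it barely moves the primal iterate. Finally, the surcharges ensure that all trades together overuse each constraint by at most a factor $\Lambda$, which the last line of the sweep divides out.

## 4 Conclusion

For spectral and laminar models, penalized DRO can be solved in the running time of ERM, up to logarithms, with memory nearly linear in $n+d$. The logarithmic factors are large, and we make no claim about empirical speed. DRAGO applies to every convex uncertainty set, whereas our argument uses a tree. We leave open the best running time for general sets.

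## Appendix A. Comparisons to Existing Literature

**Distributionally robust optimization.** Mehta et al. (2025) extend the ideas of DRAGO to general dual-linear problems. Their block-coordinate variant assumes a separable dual feasible set. SOREL (Ge and Jiang, 2024) treats unpenalized spectral risks with $\mu>0$, and its leading term is $n/\sqrt\epsilon$. It alternates dual proximal steps with variance-reduced primal solves, as steps (a) and (d) do.

When the only coupling is $\sum_iq_i=1$, one Lagrange multiplier turns (1) into a finite sum. Carmon and Hausler (2022) use this to obtain $\tilde O(n\epsilon^{-2/3}+\sqrt n\,\epsilon^{-1})$ evaluations for $f$-divergence balls with $O(1/\epsilon)$-smooth losses. For $\chi=O(1)$, bound (4) replaces their first term by $n$. A general spectrum can require order $n$ multipliers.

**Sources of the techniques.** The outer loop follows Catalyst (Lin et al., 2015). Refresh steps are a form of dual coordinate ascent (Shalev-Shwartz and Zhang, 2013), and (2) is composite mirror descent (Duchi et al., 2010). Tseng and Yun (2009) decompose feasible directions into sign-consistent elementary moves. An auction resembles the constrained $\ell_1$ steepest descent step of Ramesh et al. (2023), which uses the full gradient and a single equality constraint.

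Dyadic sizes are familiar from scaling algorithms (Hochbaum and Shanthikumar, 1990), and exponential prices from online routing (Awerbuch et al., 1993). Routing through midpoints appears in monotonicity testing (Ergün et al., 2000), and heavy paths are due to Sleator and Tarjan (1983). Our contribution is the sweep: routing the optimal dual move over a tree, sampling it at all batch sizes, and turning the resulting trades into a feasible dual point.

## Appendix B. Convergence Analysis of BARTER

### B.1 Overview

Let $F_0(v)=\max_p\{\langle p,\ell(v)\rangle-\Psi(p)\}$. This function is convex. The maximizer is $1/\nu$-Lipschitz in $\ell(v)$, so on $\mathcal W$ the gradient of $F_0$ is Lipschitz with constant $L+nG^2/\nu\le n\lambda$.

Fix a subproblem, with saddle point $(w^\circ,q^\circ)$ and value $P^\circ$. Define the dual gap $\Delta(p,w)=P^\circ-\min M_{p,w}\ge0$. Within a phase, write

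$$\Delta^-=\Delta(q^-,w),\qquad\Delta=\Delta(q,w),\qquad u=q^\circ-q,$$

$$\operatorname{gain}_l(u')=\langle l,u'\rangle-\Psi(q+u')+\Psi(q).$$

For every $v\in\mathcal W$,

$$\langle q,D(v)\rangle+\operatorname{gain}_{\ell(v)}(u)=\mathcal L(v,q^\circ)-M(v)\ge\Delta-U(v),\qquad U(v)\ge\tfrac\lambda2\|v-v_1\|^2. \tag{5}$$

The tree has $O(nK)$ vertices. Choose $h=\Theta(\log(nK))$, $h\ge2$, so that every edge lies in at most $h$ segments. Choose $N_0=O(nK^2)$ to bound both the number of counters and $n$ plus the number of segments. Put

$$\Lambda=2hK^2,\qquad\theta_1=4N_0\sqrt n\,2^{-K},\qquad\theta=2\theta_1+32KN_02^{-K}.$$

Take $K=\lceil C\log n\rceil$, with the absolute constant $C$ large enough that

$$2^K>2\Lambda+1,\qquad\theta\le\rho/(1088n). \tag{6}$$

Lemma 9 will turn the profit earned in a sweep into dual progress, and Lemma 10 will bound that profit from below. Lemma 11 then gives a contraction per phase.

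### B.2 Technical Lemmas

**Lemma 4 (Linearization).** *Let $f$ be convex with $n\lambda$-Lipschitz gradient on $\mathcal W$. Let $v$ minimize $f+r$, and let $\bar f$ linearize $f$ at $w\in\mathcal W$. Then*

$$\min(\bar f+r)\ge\min(f+r)-n^2\lambda\|w-v\|^2.$$

*Proof.* For $x\in\mathcal W$, smoothness gives

$$\bar f(x)\ge f(v)+\langle\nabla f(v),x-v\rangle-\tfrac{n\lambda}2\|w-v\|^2-n\lambda\|w-v\|\|x-v\|.$$

Optimality of $v$ gives $\langle\nabla f(v),x-v\rangle+r(x)\ge r(v)+\frac\lambda2\|x-v\|^2$. Combine the two and minimize over $\|x-v\|$. ∎

**Lemma 5 (Scale).** *We have $\operatorname{gain}_{l^0}\le0$ everywhere, $\Delta\le\min\{\Delta^-,Z\}$, and $\|u\|_1/2\le a_{\max}$. Moreover,*

$$Z\le34n\big(\Delta^-+\lambda\|w-w^\circ\|^2\big).$$

*Proof.* The concave function $p\mapsto\min_v\{\langle p,\bar\ell(v)\rangle+r(v)\}$ is smooth with constant $nG^2/\lambda\le n\nu$. Its gradient at $q^-$ is $\bar\ell(v^-)$. Step (a) is therefore a proximal gradient step, and

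$$\Delta\le\Delta^--\tfrac{n\nu}2\|q-q^-\|^2.$$

Its optimality condition says $l^0\in\partial\Psi(q)$. Hence $\operatorname{gain}_{l^0}(u')\le-\frac\nu2\|u'\|^2$ for all $u'$. Now (5) at $v_1$ gives

$$\Delta\le\tfrac L2\|v_1-w\|^2+\|\ell(v_1)-l^0\|\|u\|-\tfrac\nu2\|u\|^2\le Z-\tfrac\nu4\|u\|^2 .$$

Thus $\Delta\le Z$ and $\|u\|_1\le2\sqrt{nZ/\nu}$.

Let $X=\Delta^-+\lambda\|w-w^\circ\|^2$. Both lower models are $\lambda$-strongly convex and at most $P^\circ$ at $w^\circ$. So for $v\in\{v^-,v_1\}$ we have $\lambda\|v-w^\circ\|^2\le2\Delta^-$, and hence $\lambda\|v-w\|^2\le4X$. It follows that

$$\|\ell(v_1)-l^0\|\le\sqrt nG\big(\|v_1-w\|+\|v^--w\|\big)+n\nu\|q-q^-\|\le(4+\sqrt2)\sqrt{n\nu X}.$$

Together with $L\|v_1-w\|^2\le4nX$, this proves the last claim. ∎

We use the following classical fact (Marshall et al., 2011). A vector $p$ with sum one lies in the convex hull of the permutations of $\sigma$ if and only if $\sum_i(p_i-\xi)_+\le\sum_i(\sigma_i-\xi)_+$ for all real $\xi$. Equivalently,

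$$\sum_i\big[(p_i-\xi)_+-(q_i-\xi)_+\big]\le S(\xi)\quad\text{for all }\xi. \tag{7}$$

**Lemma 6 (Cost of trading).** *Let $z$ be balanced, with $\sum_{o:i_o=i}z_o/a_o\le1$ for every $i$. Let $f$ be the signed tree flow that carries the ask amounts to the bid amounts. Then $p=q+\sum_os_oz_o\mathbf e_{i_o}$ satisfies*

$$\Psi(p)-\Psi(q)\le\sum_oc_oz_o+\sum_eC_e(f_e).$$

*Proof.* The entries of $p$ sum to one. Each $p_i$ is a convex combination of $q_i$ and the endpoints of its orders, with weight $z_o/a_o$ on $x_o$. So $p\ge0$, and for convex $\varphi$,

$$\varphi(p_i)-\varphi(q_i)\le\sum_{o:i_o=i}\frac{z_o}{a_o}\big(\varphi(x_o)-\varphi(q_i)\big).$$

Taking $\varphi=\psi_i$ bounds the separable part. In the laminar case, $\Omega(p)-\Omega(q)=\sum_eC_e(f_e)$ by definition.

In the spectral case, take $\varphi=(\cdot-\xi)_+$, for which $\mathbb 1[x_o>\xi]$ is a subgradient at $x_o$. The left side of (7) is then at most $\sum_os_oz_o\mathbb 1[x_o>\xi]$. This is the net upward flow across $\xi$, and it vanishes outside the range of the endpoints. If all edge costs are finite, it is at most $S(\xi)$, so $\Omega(p)=0$. ∎

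A *trade* consists of an ask, a bid and a hub to which both belong. Suppose one counter has been designated on each relevant segment. The trade then *uses* the counters of its two orders and the designated counters along their routes. In a weighted list of trades, the *load* of a counter is the total weight of the trades that use it.

**Lemma 7 (The optimal move as a list of trades).** *There are designated counters and a finite list of trades $T$, with weights $y_T>0$, such that the following hold.*

1. *The load of an order counter is at most its size. The load of a segment counter is at most twice its size.*
2. *With $\zeta=2N_0a_{\min}$, every $l\in\mathbb R^n$ satisfies*
$$\sum_Ty_T\big(l_{j_T}-l_{i_T}-b_T-\tfrac\nu2a_T\big)\ge\operatorname{gain}_l(u)-\zeta\|l-l^0\|_\infty .$$

*Here $i_T$ and $j_T$ are the indices of the ask and the bid, $a_T$ is the larger of their sizes, and $b_T$ is the sum of the base prices of the counters used.*

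*Proof.* Call $(i,x)$ a removed cell if $q_i^\circ<x<q_i$. Call $(j,x')$ an added cell if $q_j<x'<q_j^\circ$. Both collections have total length $m=\|u\|_1/2$. We match them by a length-preserving map, and write $(i,x)$ and $(j,x')$ for the pair with parameter $t\in[0,m]$.

- In the laminar case, let $f^\circ$ be the tree flow that realizes $u$. Decompose it into paths that follow its direction, and match the cells accordingly. Give each used edge the toll $C_e(f_e^\circ)/|f_e^\circ|$.
- In the spectral case, list both collections in decreasing order of height and match them in that order. All tolls are zero.

In the spectral case, the pairs with $x\le\xi<x'$ have measure

$$\Big(\sum_i\big[(q_i^\circ-\xi)_+-(q_i-\xi)_+\big]\Big)_+\le S(\xi). \tag{8}$$

Let $\operatorname{toll}(t)$ be the total toll of pair $t$. For almost every $t$, define

$$\gamma_l(t)=l_j-l_i-\psi_j'(x')+\psi_i'(x)-\operatorname{toll}(t).$$

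Then $\int_0^m\gamma_l=\operatorname{gain}_l(u)$. For measurable $X\subseteq[0,m]$, let $u^X=\int_X(\mathbf e_j-\mathbf e_i)\,dt$. We claim that

$$\int_X\gamma_l\le\operatorname{gain}_l(u^X)\le2|X|\,\|l-l^0\|_\infty. \tag{9}$$

For a convex function of one coordinate, the cheapest cells to add or remove are those nearest the current weight. Hence, for continuous convex functions $\varphi_k$,

$$\sum_k\big[\varphi_k(q_k+u_k^X)-\varphi_k(q_k)\big]\le\int_X\big(\varphi_j'(x')-\varphi_i'(x)\big)\,dt.$$

Taking $\varphi_k=\psi_k$ handles the separable part. In the spectral case, taking $\varphi_k=(\cdot-\xi)_+$ and using (8) shows that $q+u^X$ satisfies (7). In the laminar case, the flow of $u^X$ on each edge lies between $0$ and $f_e^\circ$, so by convexity its cost is at most the tolls collected. This proves the first inequality in (9). The second follows from $\operatorname{gain}_{l^0}\le0$.

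We now round. Discard each pair in which a cell lies within $a_{\min}$ of its current weight. These pairs have measure at most $na_{\min}$. Assign each remaining cell at distance in $[a,2a)$, $a\in\mathcal A$, to the order of size $a$ with the same index and sign. This is possible because $m\le a_{\max}$, and each order receives length at most its size. By strong convexity, the ask $o$ and bid $o'$ of a pair satisfy

$$-\psi_i'(x)\ge c_o+\nu a_o/2,\qquad\psi_j'(x')\ge c_{o'}+\nu a_{o'}/2. \tag{10}$$

Assign the pair to a shared hub on the path between its orders. Let $f_I\le m$ be the measure of the pairs routed over segment $I$. Discard all pairs that use a segment with $f_I<a_{\min}$. The total discarded measure is now at most $N_0a_{\min}$. On every other segment, designate the largest size $c\in\mathcal A$ with $c\le f_I$. Then $f_I\le2c$, which proves part 1.

The base price of this counter is at most the sum of the tolls on $I$. In the laminar case, this follows from convexity, since $c\le|f_e^\circ|$ for $e\in I$ and the directions agree. In the spectral case, rounding raises the height of a removed cell and lowers that of an added cell. It therefore creates no upward crossing, and (8) shows that the price is zero.

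By (10), each surviving pair has $\gamma_l(t)\le l_{j_T}-l_{i_T}-b_T-\nu a_T/2$. Integrating, and applying (9) to the discarded set, proves part 2. ∎

**Lemma 8 (Sampling a market).** *Give the orders of a hub $H$ real values $p_o$. Let $\bar z$ be balanced with all entries at most $a$, and put $W=\langle p,\bar z\rangle-\frac{\nu a}2V(\bar z)$. There is a power of two $k\le m_H$ such that, for a batch sampled at rate $1/k$,*

$$\mathbb E\max_z\Big\{\langle p,z\rangle-\tfrac\nu{64}V(z)^2\Big\}\ge\frac{W_+}{8k}.$$

*The maximum is over balanced $z\le\bar z$ supported on the batch.*

*Proof.* Let $z^*$ maximize $J(z)=\langle p,z\rangle-\frac{\nu a}2V(z)$ over balanced $z\le\bar z$. Then $J(z^*)\ge W_+$. Whenever $V(z)\le32a$, the expression in the lemma is at least $J(z)$. So $k=1$ works if $V(z^*)\le32a$.

Otherwise, choose $k$ so that $\bar V=V(z^*)/k\in(16a,32a]$. Since $V(z^*)\le m_Ha$, we have $k\le m_H$.

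Any ask and bid in the support of $z^*$ have values summing to at least $\nu a/2$, since otherwise reducing both would increase $J$. Let $\eta$ be the least value of an ask in the support. Define $\pi_o=p_o-\eta$ for asks and $\pi_o=p_o+\eta-\nu a/2$ for bids. Then $\pi\ge0$ on the support of $z^*$, and $J(z)=\langle\pi,z\rangle$ for every balanced $z$.

On each side of the market, the sampled total of $z^*$ has mean $\bar V$ and variance at most $a\bar V\le\bar V^2/16$. By Chebyshev's inequality, both totals lie in $[\bar V/2,3\bar V/2]$ with probability at least $1/2$. Forcing one order into the batch adds at most $a$. So, conditional on any given order being sampled, both totals lie in $[\bar V/2,2\bar V]$ with probability at least $1/2$.

On that event, scale each side of the sampled vector to total $\bar V/2$. Both scaling factors lie in $[1/4,1]$. Off the event, take $z=0$. Then $\mathbb Ez_o\ge z_o^*/(8k)$ for every $o$, and so $\mathbb EJ(z)\ge J(z^*)/(8k)$. ∎

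### B.3 Proof of Main Result

Let $\Gamma_t=\phi_t(v_t)$ be the gross profit of step $t$, and let $g_t$ be $\Gamma_t$ minus the surcharges paid in that step. Always $g_t\ge0$. An auction of volume $V$ satisfies

$$g_t\ge\int_0^V\frac{\nu x}{32}\,dx=\frac{\nu V^2}{64}, \tag{11}$$

even if it is interrupted. Put $\Gamma=\sum_t\Gamma_t$ and $\bar U=\frac1N\sum_{t=1}^NU(v_t)$.

**Lemma 9 (Profit certifies progress).** *No counter ever sells $2K$ complete lots. Moreover, $q'\in\mathcal Q$ and*

$$\min_v\mathcal L(v,q')\ge\min M+(\Gamma/2+\bar U)/\Lambda.$$

*Proof.* In an auction, (11) gives $\|\nabla\phi_t(v_t)\|^2\le4G^2V^2\le256G^2\Gamma_t/\nu$. In a refresh, the bound $\|\nabla D_i\|^2\le2LD_i$ gives $\|\nabla\phi_t(v_t)\|^2\le2L\Gamma_t/n$. In both cases $\|\nabla\phi_t(v_t)\|^2\le\lambda\Gamma_t$.

Each $\phi_t$ is convex, because asks use linearized losses. The optimality of $v_{t+1}$ in (2) therefore gives, for all $v\in\mathcal W$,

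$$\phi_t(v)+\tfrac1NU(v)+\tfrac\lambda2\|v-v_t\|^2\ge\tfrac12\Gamma_t+\tfrac1NU(v_{t+1})+\tfrac\lambda2\|v-v_{t+1}\|^2 .$$

Sum over $t$, and use (5) and $U(v_1)=0$, to get

$$\sum_t\phi_t(v)+2U(v)\ge\Gamma/2+\bar U. \tag{12}$$

For an interrupted sweep, (12) holds with $\bar U$ omitted.

Suppose for now that every counter has sold at most $2K$ lots. Each index has at most $2K$ orders and $\Lambda\ge4K^2$, so Lemma 6 applies to $z^{\rm tot}/\Lambda$.

An edge $e$ is covered by at most $hK$ segment counters. If such a counter has size $c$ and has sold $x\le2Kc$ units, it contributes $\frac{x}{\Lambda c}(\pm c)$ to the scaled flow $f_e$. These coefficients sum to at most one. By convexity, $C_e(f_e)\le\sum\frac{x}{\Lambda c}C_e(\pm c)$. Lemma 6 thus bounds $\Psi(q')-\Psi(q)$ by the total paid in base prices, divided by $\Lambda$. In particular $q'\in\mathcal Q$.

Every ask of index $i$ has size at most $q_i$. The executed asks and refresh weights of $i$ therefore total at most $(2K^2+2K)q_i\le\Lambda q_i$. Substituting $\ell=\bar\ell+D$, with $D\ge0$, gives

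$$\mathcal L(v,q')\ge M(v)+\frac1\Lambda\sum_t\phi_t(v).$$

Since $\Lambda\ge2$, this and (12) prove the stated inequality.

It remains to justify the supposition. If some counter completes $2K$ lots, interrupt the sweep at the first such moment. The argument above applies to the interrupted sweep. Since $\min_v\mathcal L(v,q')\le P^\circ$, it yields $\Gamma\le2\Lambda\Delta\le2\Lambda Z$. But $\Gamma$ is at least the total surcharge paid, which is at least $(2^{2K}-1)2^{-K}Z$. This contradicts (6). ∎

**Lemma 10 (Expected profit).** *Conditional on the start of the sweep,*

$$\mathbb E[\Gamma/2+\bar U]\ge(\Delta-\theta Z)/(64K).$$

*Proof.* Fix the trades of Lemma 7, and give every refresh counter load one. Let $\Pi_t$ be the sum, over all counters, of the load times the unit surcharge at the start of step $t$. The sequence $\Pi_t$ is nondecreasing.

A counter that is on lot $j$ contributes at most $2\cdot2^{j-K}Z$ to $\Pi_t$, and it has collected at least $(2^j-1)2^{-K}Z$ in surcharges. Hence

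$$\Pi_{N+1}\le2\Big(\Gamma-\sum_tg_t\Big)+2N_02^{-K}Z. \tag{13}$$

Condition on the past at step $t$. For each order appearing in a trade at hub $H$, define $p_o$ to be $s_o\ell_{i_o}(v_t)$ minus the current prices of its own counter and of the designated counters on its route. For $a\in\mathcal A$, let $\bar z^{H,a}$ record the order weights of the trades at $H$ with $a_T=a$. Its entries are at most $a$. Let $W_{H,a}$ be the corresponding quantity $W$ of Lemma 8.

Consider an auction at $H$ that ends with volume $V$ and margins $p^{\rm end}$. Let $z\le\bar z^{H,a}$ be balanced and supported on the batch. The stopping rule and (11) give

$$\langle p^{\rm end},z\rangle\le\tfrac\nu{32}V\,V(z)\le g_t+\tfrac\nu{64}V(z)^2 .$$

The margins use the cheapest counters, and $\bar\ell\le\ell$. So $p_o^{\rm end}$ is at least $p_o$ minus the increase, during this step, in the surcharges that enter $p_o$. Since $z$ uses no counter beyond its load,

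$$\langle p^{\rm end},z\rangle\ge\langle p,z\rangle-(\Pi_{t+1}-\Pi_t).$$

Thus $Y_t:=g_t+\Pi_{t+1}-\Pi_t$ is at least the maximum in Lemma 8. Also, $Y_t\ge0$ for every ticket.

At each hub, pick the size $a$ with the largest $W_{H,a}$, and take the $k$ given by Lemma 8. The $k$ tickets $(H,k)$ contribute at least

$$\tfrac18\max_a(W_{H,a})_+\ge\frac1{8K}\sum_aW_{H,a}$$

to $N\,\mathbb EY_t$. A refresh ticket with current price $\pi$ contributes at least $(\omega D_i(v_t)-\pi)_+$. Summing these contributions and applying Lemma 7,

$$8KN\,\mathbb E[Y_t\mid\text{past}]\ge\langle q,D(v_t)\rangle+\operatorname{gain}_{\ell(v_t)}(u)-\zeta\|\ell(v_t)-l^0\|_\infty-\Pi_t .$$

Since $\zeta=\theta_1\sqrt{Z/\nu}$, $\theta_1\le1$ and $G^2\le\lambda\nu$, we have

$$\zeta\|\ell(v_t)-l^0\|_\infty\le\zeta\sqrt{\nu Z}+\zeta G\|v_t-v_1\|\le2\theta_1Z+U(v_t).$$

Apply (5), average over $t$, and use $\Pi_t\le\Pi_{N+1}$ and then (13):

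$$\Delta-2\theta_1Z\le\mathbb E\Big[8K\sum_tg_t+(8K+1)\Pi_{N+1}+2\bar U\Big]\le\mathbb E[32K\Gamma+2\bar U]+32KN_02^{-K}Z .$$

This rearranges to the claim. ∎

**Lemma 11 (Progress bound).** *Let $\mathcal E=\Delta(q^-,w)+\frac\rho{16}\lambda\|w-w^\circ\|^2$, and let $\mathcal E'$ be its value after one phase. Then $\mathbb E\mathcal E'\le(1-\rho/8)\mathcal E$.*

*Proof.* Let $v'$ minimize $\mathcal L(\cdot,q')$, and put $\Delta'=P^\circ-\mathcal L(v',q')$. Lemma 5 gives $Z\le544n\mathcal E/\rho$, so (6) gives $\theta Z\le\mathcal E/2$. By Lemmas 9 and 10,

$$\mathbb E\Delta'\le(1-\rho)\Delta+\rho\theta Z\le(1-\rho/2)\mathcal E. \tag{14}$$

This also holds when $Z=0$, because then $\Delta'\le\Delta=0$. Strong convexity gives $\lambda\|v'-w^\circ\|^2\le2\Delta'$.

We use Theorem 1 of Xiao and Zhang (2014). Consider an average of $n$ smooth convex functions with mean smoothness constant $L$, plus a $\lambda$-strongly convex regularizer. Prox-SVRG, sampling in proportion to the smoothness constants, reduces the expected gap by a constant factor per epoch of $O(n+L/\lambda)$ gradient evaluations.

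Apply this to the functions $nq_i'\ell_i$. The initial proximal gradient step leaves a gap of at most $\frac L2\|w-v'\|^2$, and $L\le n\lambda$. So $O(\log n)$ epochs of length $O(n)$ ensure

$$\mathbb E\big[\|w'-v'\|^2\mid q'\big]\le\varepsilon_0\|w-v'\|^2,\qquad\varepsilon_0=\rho^2/(576n^2).$$

Lemma 4 gives $\Delta(q',w')\le\Delta'+n^2\lambda\|w'-v'\|^2$. Therefore

$$\mathcal E'\le(1+\rho/4)\Delta'+2n^2\lambda\|w'-v'\|^2.$$

Finally, $\mathbb E\,\lambda\|w-v'\|^2\le2\lambda\|w-w^\circ\|^2+4\mathbb E\Delta'\le36\mathcal E/\rho$. With (14), we obtain

$$\mathbb E\mathcal E'\le(1-\rho/4)\mathcal E+72n^2\varepsilon_0\mathcal E/\rho=(1-\rho/8)\mathcal E.\qquad∎$$

**Proof of Theorem 2.** In step 1, $M_{q^-,w}-r$ is the linearization of $F_0$ at $w$. By Lemma 4, the initial potential satisfies $\mathcal E\le2n^2\lambda\|y-w^\circ\|^2$. By Lemma 11, step 2 ends with

$$\mathbb E\|w-w^\circ\|^2\le(\tau^4/32)\,\|y-w^\circ\|^2. \tag{15}$$

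Let $\tilde F(y)=\min_v\{F(v)+\frac{\lambda_0}2\|v-y\|^2\}$. This envelope is $\lambda_0$-smooth and $\mu'$-strongly convex, with $\mu'=\tau^2\lambda_0$. It has the same minimizer $w_\star$ and minimum $F_\star$ as $F$. Also, $w^\circ=y-g/\lambda_0$ for $g=\nabla\tilde F(y)$. Consider the usual potential for Nesterov's method,

$$\mathcal V=\tilde F(x)-F_\star+\tfrac{\mu'}2\|\hat x-w_\star\|^2 .$$

Suppose first that $w=w^\circ$. Then step 3 sets $\hat x^+=\bar x-\tau g/\mu'$, where $\bar x=(1-\tau)\hat x+\tau y$. Smoothness and strong convexity give

$$\tilde F(w^\circ)-F_\star\le(1-\tau)(\tilde F(x)-F_\star)+\tau\langle g,\bar x-w_\star\rangle-\tfrac{\tau\mu'}2\|y-w_\star\|^2-\tfrac1{2\lambda_0}\|g\|^2 .$$

Adding $\frac{\mu'}2\|\hat x^+-w_\star\|^2$ cancels the terms in $g$. Convexity of the squared norm then gives $\mathcal V^+\le(1-\tau)\mathcal V$.

In general, the function $\sqrt{\tilde F-F_\star}$ is $\sqrt{\lambda_0/2}$-Lipschitz. Replacing $w^\circ$ by $w$ therefore changes $\sqrt{\mathcal V^+}$ by at most $\sqrt{\lambda_0}\|w-w^\circ\|$. Moreover, $\|y-w^\circ\|\le\|y-w_\star\|\le\sqrt{2\mathcal V/\mu'}$. By (15) and Minkowski's inequality,

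$$(\mathbb E\mathcal V^+)^{1/2}\le\big(\sqrt{1-\tau}+\tau/4\big)\sqrt{\mathcal V}\le(1-\tau/4)\sqrt{\mathcal V}.$$

Initially, $\mathcal V\le2(\lambda_0/\mu)(F(w_0)-F_\star)$. The final gradient step, with step size $1/(\mu(1+\kappa+\delta))$, has gap at most $\mu(1+\kappa+\delta)\mathcal V/\mu'$. Hence $O\big(\tau^{-1}\ln((2+\kappa+\delta)/\epsilon)\big)$ outer iterations suffice. Since $\tau^{-1}=O(1+\sqrt{(\kappa+\delta)/n})$, the cost per phase from Appendix C gives the theorem. ∎

### B.4 Modification without Dual Calls

**Proof of Theorem 3.** Initialize each subproblem with $q^-=\mathbf 1/n$. Replace step (a) by $q=q^-$, and use the fixed values $a_{\max}=1$ and $Z=4B+2LR^2$. Inequality (5) at $v_1$ gives $\Delta\le Z$, and clearly $\|u\|_1/2\le a_{\max}$. So Lemma 9 is unchanged.

In Lemma 7, the vector $l^0$ enters only through the second inequality of (9). For $l=\ell(v_t)$ and the discarded set $X$, use instead $\operatorname{gain}_l(u^X)\le B(\zeta+\sqrt\zeta)$. Lemma 10 then holds with $\theta=\operatorname{poly}(n,K)2^{-K/2}$. Keeping the term $\rho\theta Z$ in (14), the proof of Lemma 11 gives

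$$\mathbb E\mathcal E'\le(1-\rho/8)\mathcal E+2\rho\theta Z.$$

Initially $\mathcal E\le Z+\lambda R^2$, and $1/\rho$ is polynomial in $K$. Given $\epsilon'>0$, take $K=C\log\big(n(2+(Z+\lambda R^2)/\epsilon')\big)$, rounded up. Polynomially many phases in $K$ then make both $\mathbb E\Delta(q^-,w)$ and $\mathbb E\lambda\|w-w^\circ\|^2$ at most $\epsilon'$.

The outer recursion becomes

$$(\mathbb E\mathcal V^+)^{1/2}\le(1-\tau/2)(\mathbb E\mathcal V)^{1/2}+\sqrt{\epsilon'}.$$

It reaches $\mathbb E\mathcal V=O(\epsilon'/\tau^2)$ in $O(K/\tau)$ iterations. We return $x$ itself. Since $F$ is $(G+\mu R)$-Lipschitz on $\mathcal W$, a polynomially small $\epsilon'$ and Markov's inequality give the first claim.

The same run also estimates $F_\star$. Indeed, at the end of a subproblem $\min M_{q^-,w}=\tilde F(y)-\Delta(q^-,w)$, and $0\le\tilde F(y)-F_\star\le\mathcal V/\tau^2$.

For a ball constraint, let $F_\eta$ be (1) with penalty $\Psi+\eta\Phi$, which satisfies Assumption 1 for $\eta\ge0$. By Slater's condition, the constrained objective equals $\min_{\eta\ge0}\{F_\eta+\eta\alpha\}$. The function

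$$J(\eta)=\min_wF_\eta(w)+\eta\alpha$$

is convex, because $F_\eta(w)$ is jointly convex. Testing $q=\mathbf 1/n$ gives $J(\eta)\ge J(0)-4B+\eta\alpha$, so $J$ has a minimizer in $[0,4B/\alpha]$. Since $\Phi\ge0$, we also have $J(\eta+t)\le J(\eta)+t\alpha$ for $t\ge0$.

Run ternary search on this interval, estimating $J$ to accuracy $\epsilon''$ by the procedure above. By convexity, each round raises the minimum over the retained interval by at most $2\epsilon''$. After $O(\log(2+B/\epsilon))$ rounds, the interval has length at most $\epsilon/(3\alpha)$. Choose $\epsilon''$ so that the accumulated increase is at most $\epsilon/3$. An $\epsilon/3$-minimizer of $F_\eta$ at the right endpoint is then $\epsilon$-optimal for the constrained problem. Markov's inequality and a union bound over the rounds give the stated probability, at a further polylogarithmic cost. ∎

## Appendix C. Implementation Details

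**Preprocessing.** There are at most $2nK$ orders. The slack $S$ is piecewise linear with at most $2n$ breakpoints, so all spectral edge capacities are found by sorting and one scan. The laminar family is given as a tree. We attach each light edge to the heavy path below it. The two decompositions, the routes and all base prices then take $\tilde O(n)$ time and space.

**Sampling.** The number of tickets is $N\le2n+2\sum_Hm_H=\tilde O(n)$. A batch is drawn with geometric skips, in time proportional to its size plus one. Over the $N$ steps, each ticket is drawn once in expectation. The expected total batch size is therefore

$$\sum_H\sum_kk\cdot\frac{m_H}k=\tilde O(n).$$

**Auctions.** Keep the sampled asks and bids in two heaps. For each segment on their routes, keep a list of the sampled orders that use it. Margins change only when a lot runs out, so the continuous process can jump directly to the next such event, or to its stopping volume.

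The margin of an order depends on $O(K\log^2(nK))$ counters. By Lemma 9, each of these changes price fewer than $2K$ times. An auction thus performs polylogarithmically many heap operations per sampled order.

**Primal operations.** Each sampled order needs $O(1)$ loss and gradient evaluations, at $v_t$ for a bid and at $w$ for an ask. Gradients are recomputed once the executed amounts are known, so no table of gradients is stored. Since $U$ is $\frac\lambda2\|v\|^2$ plus an affine function, update (2) is a single projection.

Steps (a), (b) and (d) take one dual call and $\tilde O(nd)$ other operations. A phase therefore costs $\tilde O(nd)$ expected operations and uses $\tilde O(n+d)$ memory.
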